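\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Av}{\operatorname{Av}}

\title{Sorting with Predictions under Every Hereditary Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for sorting with a cheap, unreliable comparator are usually tied to one chosen error measure. We ask which kinds of error can be tolerated at all, and answer this for every error model that is closed under deleting items. In such a model, either $\log n!$ exact comparisons remain necessary, or $O(n)$ suffice. A single near-linear-time algorithm, told nothing about the model, asymptotically makes at most $7$ times as many exact comparisons as the best algorithm designed for it. The comparator need not be transitive and may err on a constant fraction of all pairs. Both results rest on a bound of $O(\sum_x\log(\eta_x+2))$ exact comparisons, where $\eta_x$ measures how far item $x$ is from avoiding an arbitrary fixed pattern. We also extend the Stanley--Wilf theorem from linear orders to tournaments, with a nearly tight exponent for every permutation pattern. With two predictors the dichotomy fails: we give a model of complexity $\Theta(n\log\alpha(n))$.
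\end{abstract}

\section{Introduction}

Learning-augmented algorithms use advice that may be wrong, and their guarantees depend on how wrong it is. For sorting, \citet{BC} proposed a model with two comparators: a \emph{dirty} one that is cheap and unreliable, and a \emph{clean} one that is exact and expensive. They showed that $O(\sum_x\log(\eta_x+2))$ clean comparisons suffice, where $\eta_x$ counts the wrong dirty comparisons involving $x$. They proved two more bounds of this shape for predicted positions. Each of the three is optimal for its own error measure.

Optimality for one measure does not tell us what a predictor is worth. Their two positional measures are incomparable and are served by different algorithms. Moreover, a comparator with many errors can still be very informative. Suppose we know only that it never errs on all three pairs among three items. It may then err on half of all pairs and be far from every linear order, so the bound above can be $\Theta(n\log n)$. We will see that $O(n)$ clean comparisons suffice.

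This raises two questions. Which promises about the errors make sorting easier? Does each promise need its own algorithm? We answer both for all \emph{hereditary} promises, those that remain true when items are deleted.

\subsection{Preliminaries}

An \emph{instance} is a set $A$ of $n$ items with a linear order $<$ (clean) and a tournament $\prec$ (dirty). Thus exactly one of $x\prec y$ and $y\prec x$ holds for $x\ne y$, and $\prec$ may have cycles. An algorithm can query both relations. It may be randomized, but it must output the clean order on every instance. Logarithms are binary, $\log^*$ is the iterated logarithm, and $\alpha$ is the inverse Ackermann function.

\paragraph{Error Models.}
A \emph{hereditary class} $\cC$ is a set of instances that is closed under isomorphism and deletion of items, and has instances of every size. Let $f_\cC(n)$ be the maximum, over tournaments on $[n]$, of the number of clean orders that together with the tournament form an instance in $\cC$. The \emph{rate} of $\cC$ is
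\[
h(\cC):=\limsup_{n\to\infty}\frac{\log f_\cC(n)}{n}.
\]
Even an algorithm that knows $\cC$ and all of $\prec$ needs
\begin{equation}\label{eq:info}
\max\{\log f_\cC(n),\,n-1\}
\end{equation}
expected clean comparisons on some $n$-item instance in $\cC$. The first term is the entropy bound, and the second is the cost of verifying the output.

\paragraph{Patterns.}
A \emph{pattern} is a word $\omega\in[d]^k$ with $2\le d\le k$. The main examples are permutations. A \emph{chain} is a sequence of distinct items $x_1,\dots,x_k$ with $x_a\prec x_b$ for all $a<b$. It is a \emph{copy} of $\omega$ if $x_a<x_b$ whenever $\omega_a<\omega_b$. An instance without a copy \emph{avoids} $\omega$, and $\Av(\omega)$ is the class of such instances. For example, a copy of $21$ is a wrong dirty comparison, and a copy of $321$ is a triangle of wrong comparisons.

An \emph{$\omega$-cover} assigns a set $E(x)\subseteq A\setminus\{x\}$ to each item $x$, so that every copy of $\omega$ contains items $x,y$ with $y\in E(x)$. The \emph{error} of $x$ under this cover is $\eta_x:=|E(x)|$.

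\subsection{Main Results}

Our first result says that a hereditary promise is either worthless or removes the whole logarithmic factor.

\begin{thm}\label{thm:dich}
Every hereditary class $\cC$ satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $f_\cC(n)=n!$ for all $n$, so $\log n!$ clean comparisons are necessary.
\item[(b)] Some permutation is avoided by all instances in $\cC$, the rate $h(\cC)$ is finite, and $O(n)$ expected clean comparisons suffice.
\end{enumerate}
\end{thm}

One efficient algorithm serves all of these classes at once.

\begin{thm}\label{thm:univ}
There is a randomized algorithm that sorts every instance with $O(n\log^3n)$ expected time and at most $(1+o(1))n\log n$ expected clean comparisons, and has the following property. For every hereditary class $\cC$ of finite rate, it makes at most
\[
\bigl(2h(\cC)+5+o(1)\bigr)\,n
\]
expected clean comparisons on each $n$-item instance in $\cC$. The $o(1)$ term here depends on $\cC$.
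\end{thm}

By \eqref{eq:info}, its limiting number of clean comparisons per item is at most $7$ times that of any algorithm designed for $\cC$. The class does not even have to be decidable.

The algorithm behind both theorems degrades smoothly, item by item, when the promise is violated.

\begin{thm}\label{thm:smooth}
For every pattern $\omega$ there is a randomized sorting algorithm that makes $O(\sum_{x\in A}\log(\eta_x+2))$ expected clean comparisons, simultaneously for all $\omega$-covers. It uses $O(n\log n\log\log n)$ dirty comparisons and $O(n\log^2n)$ time in expectation. The constants depend only on $\omega$.
\end{thm}

\paragraph{Earlier Error Measures.}
The three bounds of \citet{BC} on clean comparisons are special cases. For dirty comparisons, take $\omega=21$ and let $E(x)$ be the items wrongly compared with $x$. For predicted positions, let $\prec$ be the predicted order, with ties broken arbitrarily. If $\eta_x^\Delta$ is the displacement of $x$, the items within rank distance $2\eta_x^\Delta$ of $x$ form a $21$-cover. This gives their displacement bound. The smaller of $\{y: y\prec x,\ y>x\}$ and $\{y: x\prec y,\ y<x\}$ forms a $321$-cover. This gives their Double-Hoover bound.

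\medskip
We also determine the rate of every permutation pattern up to a factor $O(\log^*k)$.

\begin{thm}\label{thm:rate}
For every permutation $\pi$ of length $k\ge2$, each tournament on $n$ items has at most $2^{O(nk\log^*k)}$ clean orders that avoid $\pi$. Moreover, $h(\Av(\pi))\ge k/2-O(1)$. The constants are absolute.
\end{thm}

Finally, the dichotomy is specific to a single predictor.

\begin{thm}\label{thm:two}
With two dirty comparators, both transitive, there is a hereditary class for which the optimal number of clean comparisons is $\Theta(n\log\alpha(n))$.
\end{thm}

\subsection{Related Works}

\paragraph{Algorithms with Predictions.}
The model and the element-wise form of Theorem~\ref{thm:smooth} come from \citet{BC}. \citet{BeC} carried the model over to priority queues. In noisy sorting \citep{BM}, errors are random and independent, whereas ours are adversarial within a class.

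\paragraph{Adaptive Sorting.}
When $\prec$ is transitive, our problem is adaptive sorting \citep{Man}. \Citet{HRR} recently showed that one measure, Reg, dominates the hierarchy of previously studied measures and can be attained in running time. The closest algorithmic result is due to \citet{Op}. He sorts sequences avoiding an unknown pattern in deterministic linear time, with optimal dependence on the pattern up to a constant factor. These algorithms use intervals or distances in the input order, which a tournament does not provide.

\paragraph{Pattern Avoidance.}
For transitive $\prec$, finiteness of the rate is the Stanley--Wilf conjecture, proved by \citet{MT} using a reduction of \citet{Kl}. In that case the rate is $O(k)$ \citep{Fox}, and a recent preprint improves this to $k^{1/2+o(1)}$ \citep{SW}. For monotone patterns it is $O(\log k)$. The lower bound in Theorem~\ref{thm:rate} shows that tournaments behave differently. Orders of a tournament that avoid a decreasing pattern appear in the work of \citet{AACL} on clique numbers. \citet{FG} count permutations that avoid a pattern on the edges of a hypergraph.

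\paragraph{Sorting a Known Set of Orders.}
\citet{Fr} proved that every nonempty set $\Gamma$ of orders on $r$ items has a comparison tree of depth at most $\log|\Gamma|+2r$ that identifies each order in $\Gamma$. We call it a \emph{Fredman tree}. \citet{CK} bounded $|\Gamma|$ when no set of items of some fixed size appears in all possible orders. Any $2^{k-1}$ items contain a chain of length $k$, so these results together give $n\,\alpha(n)^{O_k(1)}$ clean comparisons for $\Av(\pi)$, without an efficient algorithm. To our knowledge, this is the best bound that earlier work gives for general tournaments.

\paragraph{Techniques.}
Lemma~\ref{lem:find} adapts the counting argument of \citet{MT} and is related to its hypergraph extensions \citep{KM,BBM}. Our pruning step is a sampling version of the fingerprint idea from the container method \citep{BMS,ST}. \citet{FG} earlier combined containers with the Marcus--Tardos bound.

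\section{Sorting with Pattern Errors}\label{sec:pattern}

We split the clean order into ever smaller blocks, and keep for each item a short list of blocks that may contain it. Halving the blocks doubles the lists, so we must shorten them again using far less than one clean comparison per item.

There are three ideas. First, if many lists are long, they contain many potential copies of $\omega$. Second, we can delete entries of potential copies without checking them, testing only a small random fraction with clean comparisons. Third, if the tests keep revealing that true entries were deleted, they assemble real copies of $\omega$, and the damage can be charged to the cover.

Throughout this section, $\omega\in[d]^k$ is fixed and $O(\cdot)$ hides constants that depend only on $k$.

\subsection{Algorithm}

Let $J=\lceil\log n\rceil$, and let $j_0$ be an integer with $2\le j_0<J$. Choose a uniformly random set of $p=2^{J-j_0}-1$ \emph{pivots} and sort it recursively. Note that $n/2^{j_0+1}\le p<2n/2^{j_0}$. The pivots split the other items into $2^{J-j_0}$ \emph{buckets}.

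Let $\beta(x)$ be the size of the bucket of $x$, and let $\beta(x)=0$ for pivots. If $\beta(x)\ge2r$, then $x$ is directly preceded or directly followed by $r$ non-pivots. Hence
\begin{equation}\label{eq:tail}
\Pr[\beta(x)\ge2r]\le2(1-p/n)^r\le2\exp(-r/2^{j_0+1}).
\end{equation}

The main task is to find the bucket of each non-pivot. Arrange the buckets as the leaves of a complete binary tree, with the leaves at level $j_0$ and the root at level $J$. A \emph{block} is a node of this tree, viewed as an interval of buckets. Two clean comparisons test whether an item lies in a given block.

Algorithm~\ref{alg:lists} runs one \emph{phase} per level. In phase $j$, each non-pivot $x$ has a list $L(x)$ of blocks of level $j$. Let $M$ be the constant of Lemma~\ref{lem:ramsey} below, and put
\[
\gamma=\frac1{2M^{2k}},\qquad \gamma_a=4^{-a}\gamma,\qquad \delta=\gamma_k.
\]
Phase $j$ uses the parameters
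\[
t=\lceil2^{3j/4}\rceil,\qquad T=\lceil\delta t\rceil,\qquad q=j^{-2},\qquad s=j^5.
\]

\begin{defn}
A \emph{frame} consists of disjoint sets $G_1,\dots,G_k$ of $t$ non-pivots each, and a block $I(x)\in L(x)$ for each of their items. We require $I(x)$ to lie strictly to the left of $I(y)$ whenever $x\in G_a$, $y\in G_b$ and $\omega_a<\omega_b$. The frame is \emph{dense} if at least a $\gamma$ fraction of the sequences in $G_1\times\dots\times G_k$ are chains. A \emph{bundle} is a collection of at most $1/\gamma$ frames, at least one of which is dense.
\end{defn}

\begin{lem}\label{lem:find}
There is a procedure \textsc{Find} that makes no comparisons and either returns a bundle or fails. In phase $j$, it fails only if the number of lists with at least $d$ blocks is $O(n2^{-j/4})$. It takes $O(t)$ time per call, plus $O(n\log n)$ time per phase.
\end{lem}

We prove this in Section~\ref{sec:find}. For a frame and a sequence $Y\in G_1\times\dots\times G_a$, let $\rho(Y)$ be the fraction of its completions in $G_1\times\dots\times G_k$ that are chains. Let $\hat\rho(Y)$ be the fraction of chains among $\lceil2\delta^{-2}\ln(4s)\rceil$ fresh, independent, uniformly random completions. Computing it takes $O(\log j)$ dirty comparisons. Call the estimate \emph{accurate} if $|\hat\rho(Y)-\rho(Y)|\le\delta/2$. By Hoeffding's inequality, it is inaccurate with probability at most $1/(2s)$.

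\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Computing the lists}\label{alg:lists}
$L(x),L_J(x)\gets\{\text{root}\}$ for every non-pivot $x$\;
\For{$j=J-1,\dots,j_0$}{
  replace each block in each list by its two children\;
  \While{\textsc{Find} returns a bundle}{run \textsc{Prune} on a uniformly random frame of the bundle\;}
  empty every list that still has at least $d$ blocks\label{ln:empty}\;
  $L_j(x)\gets L(x)$ for every non-pivot $x$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Prune}}\label{alg:prune}
\KwIn{a frame $G_1,\dots,G_k$ with blocks $I(x)$}
\For{step $i=1,\dots,T$}{
  \lIf{$i\equiv1\pmod s$ or $|Y|=k$}{reset $Y$ to the empty sequence}
  $a\gets|Y|+1$, and draw $x$ uniformly from $G_a$\;
  \If{$I(x)\in L(x)$ and $\hat\rho(Y,x)\ge\frac32\gamma_a$}{
    delete $I(x)$ from $L(x)$\;
    with probability $q$, test whether $x\in I(x)$, and if so append $x$ to $Y$\;
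  }
}
\end{algorithm}

We then \emph{look up} each non-pivot $x$. For $j=j_0,j_0+1,\dots$, binary search for $x$ among the at most $2(d-1)$ pivots that bound the blocks of $L_j(x)$. This takes at most $\lceil\log(2d-1)\rceil$ clean comparisons per level. As soon as $x$ lies in one of these blocks, find its bucket with $j-j_0$ further comparisons. This happens at level $J$ at the latest, so the answer is always correct.

\subsection{Finding Frames}\label{sec:find}

The next lemma is where we use that there is only one comparator. On a suitable subgrid, a tournament follows either the rows or the columns, which leaves the other coordinate free.

\begin{lem}\label{lem:ramsey}
There is $M=M(k)$ such that every tournament on $[M]\times[M]$ has a chain $(r_1,c_1),\dots,(r_k,c_k)$ with one of the following properties:
\begin{enumerate}
\item[(R)] $r_a<r_b$ whenever $\omega_a<\omega_b$;
\item[(C)] $c_a<c_b$ whenever $\omega_a<\omega_b$.
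\end{enumerate}
\end{lem}
\begin{proof}
Give each rectangle $\{r<r'\}\times\{c<c'\}$ one of four colours, according to the directions of its two diagonals. We apply the standard product Ramsey argument. Every $\lambda$-colouring of the pairs of a set of size $\lambda^{\lambda k}$ has a monochromatic $k$-subset. Put $M_0=4^{4k}$, $\lambda=4^{M_0^2}$ and $M=\lambda^{\lambda k}$. Colour each pair of columns by the colours of all its rectangles in the first $M_0$ rows, and choose $k$ columns whose pairs agree. They induce one $4$-colouring on the pairs of those rows, which has a monochromatic $k$-subset. We obtain a subgrid, renamed $[k]\times[k]$, whose rectangles all have the same colour.

Consider two points of this subgrid in different rows and different columns. Depending on the colour, the dirty-smaller point is always the one with the smaller row, the larger row, the smaller column, or the larger column. Let $\pi$ be a permutation of $[k]$ with $\pi_a<\pi_b$ whenever $\omega_a<\omega_b$. In the four cases, take the $a$th point of the chain to be $(a,\pi_a)$, $(k+1-a,\pi_a)$, $(\pi_a,a)$ or $(\pi_a,k+1-a)$, respectively.
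\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Number the $N=2^{J-j}$ blocks of level $j$ from left to right, starting at $0$. Call $x$ \emph{long} if $|L(x)|\ge d$, and let $I_1(x)<\dots<I_d(x)$ be its first $d$ blocks. Put $\Delta=2M^d$ and $H=\lceil\log_\Delta N\rceil$. For $0\le\ell\le H$, a long item $x$ belongs to the \emph{cell}
\[
\bigl(\lfloor I_1(x)/\Delta^\ell\rfloor,\dots,\lfloor I_d(x)/\Delta^\ell\rfloor\bigr)
\]
of \emph{scale} $\ell$. Each coordinate has $n_\ell=\Delta^{H-\ell}$ possible values. There is one cell of scale $H$, and each cell of positive scale has $\Delta^d$ children.

A cell is \emph{full} if it has at least $t$ items. For $i\in[d]$ and a set $R$ of $M$ integers, a cell is \emph{$(i,R)$-wide} if, for every $r\in R$, it has a full child whose $i$th coordinate is $r$. \textsc{Find} succeeds in two cases.

\emph{Case 1: for some $(i,R)$, there are $M^d$ cells of the same scale that are $(i,R)$-wide.} Some coordinate $i'$ takes at least $M$ values on these cells. Choose cells $Q_1,\dots,Q_M$ among them with strictly increasing $i'$th coordinate. Let $G_{rc}$ consist of $t$ items from a full child of $Q_c$ whose $i$th coordinate is the $r$th smallest element of $R$. These sets are disjoint. For $x\in G_{rc}$ and $y\in G_{r'c'}$,
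\[
r<r'\ \Rightarrow\ I_i(x)<I_i(y),\qquad c<c'\ \Rightarrow\ I_{i'}(x)<I_{i'}(y).
\]
Thus a sequence of $k$ distinct points of $[M]\times[M]$ gives a frame with blocks $I_i(x)$ if it satisfies (R), and a frame with blocks $I_{i'}(x)$ if it satisfies (C). Return these at most $2M^{2k}=1/\gamma$ frames.

To see that one is dense, draw one item uniformly and independently from each $G_{rc}$. By Lemma~\ref{lem:ramsey}, the drawn items always form a chain in some returned frame. So this has probability at least $\gamma$ for one fixed frame.

\emph{Case 2: some cell of scale $0$ has at least $M^2t$ items.} Form $M^2$ disjoint sets of $t$ of these items. All the items have the same first $d$ blocks. Hence every sequence of $k$ distinct sets is a frame, if the items in the $a$th set use their $\omega_a$th block. Return these frames. One is dense by the same argument.

Suppose that neither case applies, and let $F_\ell$ be the number of full cells of scale $\ell$. At scale $\ell\ge1$ there are at most $d\binom\Delta Mn_\ell$ possible pairs $(i,R)$, each with fewer than $M^d$ wide cells. A cell that is not wide for any pair has at most $M^d=\Delta/2$ full children. The parent of a full cell is full. Therefore
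\[
F_{\ell-1}\le\tfrac\Delta2F_\ell+Kn_\ell,\qquad\text{where }K=d\tbinom\Delta MM^d\Delta^d.
\]
Since $F_H\le1$ and $n_{\ell-1}=\Delta n_\ell$, downward induction gives $F_\ell\le Kn_\ell$. If there are at least $t$ long items, each lies in a full cell of scale $0$ or in a non-full child of a full cell. So the number of long items is at most
\[
t+M^2tF_0+\Delta^dt\sum_{\ell\ge1}F_\ell=O(Nt)=O(n2^{-j/4}).
\]

For the implementation, store the nonempty cells in a tree, each with a counter and a doubly linked list of its items. For each of the $O(N)$ triples $(\ell,i,R)$, store the list of its wide cells. Also maintain the triples and cells that trigger Case 1 or 2. Inserting, removing or moving an item affects $O(\log n)$ cells, and each causes $O(1)$ further updates. A phase has $O(n)$ such operations, since it starts with at most $2dn$ list entries. A bundle can then be written down in $O(t)$ time.
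\end{proof}

\subsection{Complexity Analysis}

Fix the pivots and an $\omega$-cover. We first show that pruning makes progress. Let $S$ be the total number of steps of \textsc{Prune} in a given phase.

\begin{lem}\label{lem:steps}
$\E[S]=O(n)$.
\end{lem}
\begin{proof}
Consider a step of a call on a dense frame. With probability at least $1/2$, all estimates in the preceding $s-1$ steps of this call were accurate. Condition on any such history, and let $a=|Y|+1$. Then $\rho(Y)\ge\gamma_{a-1}$. This holds by density if $Y$ is empty. Otherwise its last item was appended after an accurate estimate, so $\rho(Y)\ge\frac32\gamma_{a-1}-\delta/2\ge\gamma_{a-1}$.

Now $\rho(Y)\ge4\gamma_a$ is the average of $\rho(Y,x)$ over $x\in G_a$. Hence at least $2\gamma_at\ge2\delta t$ items $x\in G_a$ have $\rho(Y,x)\ge2\gamma_a$. At most $T-1\le\delta t$ of them have had $I(x)$ deleted. If we draw one of the others and its estimate is accurate, we delete $I(x)$. So each step deletes an entry with probability at least $\frac12\cdot\delta\cdot\frac12$.

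The chosen frame is dense with probability at least $\gamma$. Thus every call, conditioned on the past, deletes at least $\gamma\delta T/4$ entries in expectation. A phase has at most $2dn$ entries, so $\E[S]\le8dn/(\gamma\delta)$.
\end{proof}

An item is \emph{lost} when the block that contains it is removed from its list. This happens at most once per item over all phases. The central claim is that almost all losses can be charged to lost items of large error. Let $Z_j=\{x:\eta_x>2^{j/4}\}$. Let $D_j$ be the number of items lost in \textsc{Prune} during phase $j$, and let $D_j(Z)$ count those in a set $Z$.

\begin{lem}\label{lem:loss}
$\E[D_j]\le k\,\E[D_j(Z_j)]+O(n/j^3)$.
\end{lem}
\begin{proof}
Call an item a \emph{witness} if it is appended to $Y$ in phase $j$. Let $W$ be the number of witnesses, and $W(Z)$ the number in $Z$. Every witness is lost, and every item lost in \textsc{Prune} becomes a witness with probability $q$, by a fresh coin. Hence, for every fixed set $Z$,
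\begin{equation}\label{eq:thin}
\E[W]=q\,\E[D_j],\qquad\E[W(Z)]=q\,\E[D_j(Z)].
\end{equation}

Let $Z'$ be the set of items that belong to $E(x)$ for more than $2^{j/2}$ items $x\notin Z_j$. Double counting gives $|Z'|\le n2^{-j/4}$. Two items $x,y\notin Z_j\cup Z'$ are \emph{linked} if $y\in E(x)$ or $x\in E(y)$. Each item is linked to at most $2\cdot2^{j/2}$ others. Call a step a \emph{collision} if the drawn item is linked to a current member of $Y$, and let $C$ be the number of collisions. Conditioned on the past, a step is a collision with probability at most $2k2^{j/2}/t\le2k2^{-j/4}$.

The resets divide the steps of each call into \emph{runs}, each with at most $k$ witnesses. A run with fewer than $k$ witnesses ends at a step divisible by $s$ or at the end of the call. So there are at most $S/s+S/T$ such runs.

Consider a run with witnesses $y_1,\dots,y_k$. They form a chain, since the last estimate was positive. Each $y_a$ lies in $I(y_a)$, so by the definition of a frame they form a copy of $\omega$. By the definition of a cover, the run has a witness in $Z_j\cup Z'$ or contains a collision. Altogether,
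\[
W\le k\bigl(W(Z_j)+W(Z')+C+S/s+S/T\bigr).
\]
Take expectations, divide by $q$, and use \eqref{eq:thin}:
\[
\E[D_j]\le k\,\E[D_j(Z_j)]+kn2^{-j/4}+kj^2\,\E[S]\bigl(2k2^{-j/4}+j^{-5}+1/T\bigr).
\]
The claim follows from Lemma~\ref{lem:steps} and $T\ge\delta2^{3j/4}$.
\end{proof}

\begin{lem}\label{lem:bucket}
There is a constant $\kappa=\kappa(k)\ge2$, bounded by a tower of exponentials of fixed height in $k$, such that the following hold in expectation.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:lists} makes at most $\kappa n/j_0$ clean comparisons.
\item[(ii)] The lookups make at most $\lceil\log(2d-1)\rceil n+\kappa n/j_0+\kappa\sum_x\log(\eta_x+1)$ clean comparisons.
\item[(iii)] Together they use at most $\kappa n\log n\log\log n$ dirty comparisons and $\kappa n\log^2n$ time.
\end{enumerate}
\end{lem}
\begin{proof}
In phase $j$, each of at most $2dn$ deleted entries is tested with probability $j^{-2}$. Summing over $j\ge j_0$ gives (i).

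An item that is never lost is found at level $j_0$. An item lost in phase $j$ is found at level $j+1$, at an additional cost of $O(j)$. Line~\ref{ln:empty} of Algorithm~\ref{alg:lists} loses $O(n2^{-j/4})$ items in phase $j$, by Lemma~\ref{lem:find}. With Lemma~\ref{lem:loss}, the expected additional cost is
\[
O\Bigl(\sum_{j\ge j_0}j\,\E[D_j(Z_j)]+\sum_{j\ge j_0}n/j^2\Bigr).
\]
Each item is lost at most once, and $x\in Z_j$ implies $j<4\log\eta_x$. So the first sum is at most $4\sum_x\log(\eta_x+1)$, which proves (ii).

By Lemma~\ref{lem:steps}, phase $j$ makes $O(n\log j)$ expected dirty comparisons. By Lemma~\ref{lem:find} and $t=O(T)$, it takes $O(n\log n)$ expected time. This gives (iii). Finally, $M$ is triply exponential in $O(k)$, and every constant above is at most exponential in a polynomial of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Sort directly if $n\le4$. Otherwise take $j_0=2$, find all buckets, and sort each by Merge Sort. By \eqref{eq:tail}, the last step has expected cost $O(n)$. By Lemma~\ref{lem:bucket}, the work outside the recursive call satisfies the claimed bounds. Restricting the sets $E(x)$ to the pivots gives a cover for the recursive call. Since $p<n/2$, each item reaches recursion depth $i$ with probability at most $2^{-i}$. So the bounds sum geometrically.
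\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Suppose that every permutation has a copy in some instance of $\cC$. Deleting the items outside these copies shows that the transitive tournament on $[n]$ admits all $n!$ clean orders. This is (a). Otherwise $\cC\subseteq\Av(\pi)$ for some permutation $\pi$. Theorem~\ref{thm:smooth}, with all sets $E(x)$ empty, gives $O(n)$ clean comparisons. By \eqref{eq:info}, $\log f_\cC(n)=O(n)$. So (b) holds and (a) does not.
\end{proof}

\section{Sorting with an Unknown Error Model}

We now remove the need to know a pattern, and replace the large constant $\kappa$ by the rate of the class. The buckets will grow slowly with $n$, so that pruning costs only $o(n)$ clean comparisons. They will still be small enough that we can learn how to sort them.

\subsection{Algorithm}

If $n$ is below a sufficiently large absolute constant, use Merge Sort. Otherwise put $m=\log^*n$, $j_0=\lfloor\log\log\log\log n\rfloor$ and $B=2^{j_0}$.

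\begin{enumerate}
\item Choose pivots as in Section~\ref{sec:pattern} and sort them recursively.
\item For each $d=2,\dots,m$, run Algorithm~\ref{alg:lists} with the pattern $\omega^{(d)}$ consisting of $m$ repetitions of $12\cdots d$. Let $c_d(x)$ be the number of clean comparisons that a lookup of $x$ would make with the resulting lists. Let $c_1(x)$ be the cost of plain binary search among the pivots.
\item Sample $\lceil\sqrt n\rceil$ non-pivots independently and uniformly, and find their buckets by binary search. This determines their values $c_d(x)$. Choose the $d\in[m]$ with the smallest sample mean, and use that method to find the buckets of all non-pivots.
\item Sort the buckets one by one. Use Merge Sort on those with more than $B^2$ items. For a bucket with $r\le B^2$ items, label the items by $[r]$ in input order and query their dirty tournament $\tau$. Let $\Gamma(\tau)$ be the set of clean orders seen in earlier buckets with the same labelled tournament. Run a Fredman tree for $\Gamma(\tau)$, and check its answer with $r-1$ clean comparisons. If $\Gamma(\tau)$ is empty or the check fails, use Merge Sort and add the new order to $\Gamma(\tau)$.
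\end{enumerate}

\subsection{Complexity Analysis}

The length of the lists depends on the alphabet of the pattern, not on its length. The next lemma bounds the alphabet in terms of the rate.

\begin{lem}\label{lem:word}
Let $d$ be an integer with $\log d>h(\cC)$. For all sufficiently large $m$, every instance in $\cC$ avoids $\omega^{(d)}$.
\end{lem}
\begin{proof}
Choose $\ell\ge d$ with $f_\cC(\ell)(\ell+1)^d<d^\ell$. Suppose that every word in $[d]^\ell$ has a copy in some instance of $\cC$. Label the items of each copy by their positions in the chain. By heredity, the copy is an instance in $\cC$ on the transitive tournament on $[\ell]$, so its clean order is one of at most $f_\cC(\ell)$ orders. This order and the multiplicities of the letters determine the word: the smallest items carry the letter $1$, the next ones carry $2$, and so on. Hence $d^\ell\le f_\cC(\ell)(\ell+1)^d$, a contradiction.

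So some word in $[d]^\ell$ is avoided throughout $\cC$. For $m\ge\ell$ it is a subsequence of $\omega^{(d)}$, which is then avoided as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We first bound the overheads, on an arbitrary instance. The patterns in step 2 have length at most $m^2$. A tower of fixed height over $(\log^*n)^2$ grows more slowly than any fixed iterate of the logarithm. So $m\kappa=o(j_0)$ for all these patterns. By Lemma~\ref{lem:bucket}, step 2 makes $o(n)$ expected clean comparisons and takes $O(n\log^3n)$ expected time.

Locating the sample in step 3 costs $o(n)$ comparisons. We always have $c_d(x)=O(\log^2n)$, so each sample mean has standard deviation $O(n^{-1/4}\log^2n)$. Given the lists, the expected total cost of the chosen method therefore exceeds $\min_d\sum_xc_d(x)$ by $O(mn^{3/4}\log^2n)=o(n)$.

In step 4, the large buckets cost at most $\sum_{x:\beta(x)>B^2}\beta(x)$ comparisons. By \eqref{eq:tail}, the expectation is $O(nB^2e^{-B/4})=o(n)$. There are only $2^{O(B^4)}=(\log n)^{o(1)}$ labelled instances with at most $B^2$ items. This bounds both the sizes of the sets $\Gamma(\tau)$ and the total number of additions to them. So Merge Sort makes $o(n)$ comparisons on small buckets. After each addition, a tree of minimum depth can be computed in $n^{o(1)}$ time by dynamic programming over the subsets of $\Gamma(\tau)$. Apart from these overheads, a small bucket costs at most $\log|\Gamma(\tau)|+3r$ clean comparisons if $\Gamma(\tau)$ is nonempty, and nothing otherwise.

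Since $c_1(x)\le\log n$ and $|\Gamma(\tau)|\le r!$, steps 2--4 make at most $(1+o(1))n\log n$ expected clean comparisons on every instance. They take $O(n\log^3n)$ expected time.

Now let the instance lie in a class $\cC$ of finite rate $h$, and put $d=\lfloor2^h\rfloor+1$. For large $n$ we have $d\le m$, and the instance avoids $\omega^{(d)}$ by Lemma~\ref{lem:word}. Also,
\[
\lceil\log(2d-1)\rceil=\lfloor\log(2d-2)\rfloor+1\le h+2.
\]
By Lemma~\ref{lem:bucket}(ii), step 3 makes at most $(h+2+o(1))n$ expected clean comparisons.

Every bucket is an instance in $\cC$, so $|\Gamma(\tau)|\le f_\cC(r)$. For each $\varepsilon>0$ there is a constant $b_\varepsilon$ with $\log f_\cC(r)\le(h+\varepsilon)r+b_\varepsilon$ for all $r$. There are $o(n)$ buckets, so step 4 makes at most $(h+3+o(1))n$ expected clean comparisons.

Finally, the pivots form an instance in $\cC$ of size $p=o(n)$, and the size at least halves in each recursive call. So step 1 adds $O(p)=o(n)$ clean comparisons. For the same reason, it does not affect the two bounds for arbitrary instances.
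\end{proof}

\section{Bounds on Comparison Complexity}

\subsection{The Rate of a Pattern}

Fix a permutation $\pi$ of length $k\ge2$, and write $f=f_{\Av(\pi)}$. In this subsection all constants are absolute. The algorithm of Section~\ref{sec:pattern} reduces the problem to buckets whose size is a tower in $k$. We handle these by an encoding argument, in the spirit of the bounds for formations in \citet{Niv} and \citet{CK}.

\begin{lem}\label{lem:logstar}
$\log f(n)=O(nk\log^*n)$.
\end{lem}
\begin{proof}
The function $f$ is nondecreasing. Indeed, we can add an item that is dirty-larger than all others, and make it clean-smallest if $\pi_k\ne1$ and clean-largest otherwise. So assume $n=2^J$, and put $\varphi(J)=2^{-J}\log f(2^J)$. Trivially $\varphi(J)\le J$. For $J\ge k$, let $j_1=\lceil ck(1+\log(J/k))\rceil$, where $c\ge4$ is a large constant. We claim that if $j_1<J$, then
\begin{equation}\label{eq:rec}
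\varphi(J)\le k+1+\varphi(j_1).
\end{equation}
This proves the lemma. Each application replaces $J/k$ by $O(1+\log(J/k))$, so $O(\log^*n)$ applications reduce $J$ to $O(k)$.

To prove \eqref{eq:rec}, fix a tournament, and describe a clean order that avoids $\pi$ to a decoder who knows the tournament. The blocks of level $j$ are now the aligned intervals of $2^j$ ranks. The decoder runs phases $j=J-1,\dots,j_1$, starting with the root in every list. Each list always contains the true block, and has fewer than $2^k$ blocks between phases. A phase begins by replacing each block by its children. All arbitrary choices below follow fixed rules.

Call $x$ \emph{long} if $|L(x)|\ge2^k$. For a long item, walk from the root down to level $j$, always entering a child that contains at least half of the blocks of $L(x)$ below the current node. Their number falls to $1$ and at most halves in each step. So in at least $k$ steps, the other child also contains a block of $L(x)$. The first $k$ of these other children form the \emph{spine} of $x$, and they are disjoint. A spine is determined by the end of the walk and $k$ levels, so there are at most $2^{J-j}\binom Jk$ spines.

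While some $t=2^{\lfloor j/2\rfloor}\ge4^k$ long items share a spine $K_1<\dots<K_k$, perform the following \emph{round}. Let $G_1$ be the set of these items. For $a=1,2,\dots$, let $X_a$ consist of the $x\in G_a$ such that $x\prec z$ for at least $|G_a|/4$ items $z\in G_a$. For $x\in X_a$, let $I(x)$ be the first block of $L(x)$ inside $K_{\pi_a}$. The encoder sends one of two messages.
\begin{itemize}
\item If no $x\in X_a$ lies in $I(x)$, it says so. The decoder deletes all these entries, and the round ends.
\item Otherwise it names some $y_a\in X_a$ that lies in $I(y_a)$. The round continues with $G_{a+1}=\{z\in G_a:y_a\prec z\}$.
\end{itemize}
Items $y_1,\dots,y_k$ would form a copy of $\pi$. So the round ends within $k$ messages, each of at most $j$ bits. For $a\le k$ we have $|G_a|\ge t/4^{a-1}\ge4$. If $G_a\setminus X_a$ has $u>0$ items, their average out-degree among themselves satisfies $(u-1)/2<|G_a|/4$. Thus $|X_a|\ge|G_a|/4$, and the round deletes at least $t/4^k$ of the at most $2^{k+1}n$ entries.

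When no round is possible, fewer than $t2^{J-j}\binom Jk$ items are long. For each of them, the encoder names the true block with $k+1$ bits, and the decoder deletes the others. So phase $j$ uses at most
\[
\frac{2^{k+1}4^kn}{t}\,kj+(k+1)\,t\,2^{J-j}\binom Jk\le n\,2^{O(k)}(J/k)^k\,2^{-j/3}
\]
bits. For large $c$, the sum over $j\ge j_1$ is at most $n$. Another $k$ bits per item identify its block of level $j_1$. The decoder knows when this description ends, so it has at most $2^{(k+1)n}$ outcomes. Each of the $n/2^{j_1}$ blocks then has at most $f(2^{j_1})$ possible orders. This gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Run the algorithm of Section~\ref{sec:pattern} on an instance in $\Av(\pi)$, with $\omega=\pi$ and $j_0=\lceil\kappa\rceil$. Treat an instance with at most $2^{j_0}$ items as a single bucket. By Lemma~\ref{lem:bucket}, finding the buckets costs $O(n\log k)$ expected clean comparisons. Sort each bucket with a Fredman tree for all orders of its tournament that avoid $\pi$. By Lemma~\ref{lem:logstar}, this costs $O(k(1+\log^*\beta(x)))$ per non-pivot $x$. By \eqref{eq:tail} and the bound on $\kappa$, the expectation is $O(k\log^*2^{j_0})=O(k\log^*k)$. The recursion at most doubles the total. The entropy bound now gives $\log f(n)=O(nk\log^*k)$.

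For the lower bound, let $r=\lfloor2^{(k-1)/2}\rfloor$. A random tournament on $r$ items has fewer than $r^k2^{-\binom k2}\le1$ chains of length $k$ in expectation, so some tournament has none \citep{EM}. Take $n/r$ copies of it as \emph{parts}, with all dirty comparisons pointing from earlier to later parts. In the clean order, arrange the parts in the same order if $\pi_1>\pi_k$, and in reverse otherwise. Order each part arbitrarily.

Every chain of length $k$ starts in an earlier part than it ends. So its first and last items are in the wrong clean order for a copy of $\pi$. Hence $f(n)\ge(r!)^{n/r}$ when $r$ divides $n$, and $h(\Av(\pi))\ge\log(r/e)\ge k/2-O(1)$.
\end{proof}

\subsection{Two Predictors}

An instance now has two dirty comparators, and $f_\cC(n)$ is a maximum over pairs of them. The argument of Lemma~\ref{lem:ramsey} breaks down, since one comparator may follow the rows and the other the columns. The construction below is essentially that of \citet{CK}. Our addition is that two linear orders suffice to describe it by a hereditary rule.

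\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\cC$ consist of the instances in which $\prec_1$ and $\prec_2$ are linear orders and no four items satisfy
\begin{equation}\label{eq:forbid}
a\prec_1b\prec_1u,\qquad v\prec_2a,\qquad u<a<b<v.
\end{equation}
This class is hereditary. An algorithm can run a Fredman tree, verify the answer, and fall back on Merge Sort. So by \eqref{eq:info}, it suffices to show that $\log f_\cC(n)=\Theta(n\log\alpha(n))$.

Fix $\prec_1$ and $\prec_2$. Among any four items, let $u$ be last in $\prec_1$, let $v$ be first in $\prec_2$ among the other three, and let $a\prec_1b$ be the rest. Then the order $u<a<b<v$ is excluded. By \citet[Theorem~1.1]{CK}, a set of orders on $n$ items in which no four items appear in all $24$ orders has size at most $\alpha(n)^{(4+o(1))n}$. This is the upper bound.

For the lower bound, \citet{HS} give a constant $c>0$ and, for all large $n$, a sequence of length at least $cn\alpha(n)$ on $n$ symbols with no equal neighbours and no subsequence $ababa$ with $a\ne b$. Cut the sequence between neighbours $a,b$ whenever $a$ first occurs before $b$ does. No resulting segment repeats a symbol. At each cut, $b$ occurs for the first time or $a$ occurs for the last time, as otherwise $ababa$ appears. So there are at most $2n+1$ segments.

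Put $g=\lfloor c\alpha(n)/2\rfloor$. Split the occurrences of each symbol into groups of $g$ consecutive occurrences, discarding the remainder. There are at least $n$ groups, and we take $n$ of them as items. No two items alternate as $ababa$. Let $\prec_1$ order the items by their first positions and $\prec_2$ by their last positions. Choose one position from each item, and let $<$ order the items by the chosen positions.

Suppose that \eqref{eq:forbid} holds. The first positions of $a$ and $b$ precede the chosen position of $u$. After it come the chosen positions of $a$, $b$ and $v$, and then the last position of $a$. This gives $ababa$, a contradiction. So all $g^n$ choices give instances in $\cC$.

A choice is determined by its clean order together with the number of chosen positions in each segment. There are at most $\binom{3n}{n}\le8^n$ possibilities for these numbers. Hence $f_\cC(n)\ge(g/8)^n$.
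\end{proof}

\section{Limitations and Future Work}

Our results are asymptotic. The constant in Theorem~\ref{thm:smooth} is a tower in $k$, the $o(1)$ term in Theorem~\ref{thm:univ} vanishes extremely slowly, and we have run no experiments. A practical algorithm with the same guarantees would be valuable. We also use more time and more dirty comparisons than the $O(n\log n)$ that \citet{BC} need for the pattern $21$, and we do not know whether this is necessary. It remains open whether the factor $2$ in Theorem~\ref{thm:univ} and the factor $\log^*k$ in Theorem~\ref{thm:rate} can be removed. Finally, independent noise at a constant rate creates every pattern, so combining such noise with a hereditary promise needs a different analysis.

\end{document}
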